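# The Complexity of Constructing Bounded-Optimal Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Russell and Subramanian showed how to build a bounded-optimal agent by sequencing decision procedures against a random deadline. Their construction is polynomial for uniform and exponential deadlines and pseudo-polynomial otherwise, and they asked whether the general problem is tractable. We speed up each of their four algorithms by a factor of $n$, the number of procedures, apart from an initial sort. We also extend the polynomial cases to all truncated exponential distributions and to nonincreasing histograms with a fixed number of bins. We then classify *fixed* deadline distributions by complexity. For a positive, twice continuously differentiable density on $[0,b)$, construction is NP-hard unless the density is a truncated exponential. For a piecewise linear density with finitely many atoms, it is NP-hard unless the distribution is a nonincreasing histogram or has no mass near zero. Hardness also holds for lognormal and Pareto deadlines, and for gamma and Weibull deadlines of every shape other than 1.

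## 1. Introduction

Bounded optimality asks for the best program that a given machine can run in a given environment. This transfers the work of optimization from the agent to its designer, so it matters whether the designer can do that work.

The basic positive result is due to Russell and Subramanian (1995, Theorems 3–6). Their agent has $n$ decision procedures, each with a runtime and a quality. It runs some of them in sequence, and when a random deadline arrives it acts on the best completed answer. Their example is a mail sorter that must route each letter before the next arrives. They distinguish three kinds of deadline:

- *General deadlines*: an optimal sequence is found in $O(n^2L)$ time, where $L$ is the sum of the integer runtimes.
- *Uniform deadlines* on $[0,b]$: the time is $O(n^2)$ if $L\le b$, and $O(n^3)$ otherwise.
- *Exponential deadlines*: the time is $O(n^2)$.

They leave the tractability of the general case open. A designer usually faces one particular distribution, so we ask the finer question of which distributions are tractable. We establish three results.

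1. After the procedures are sorted, the four bounds above can be reduced to $O(nL)$, $O(n)$, $O(n^2)$ and $O(n)$, respectively.
2. The bound $O(n^2)$ holds for every density proportional to $e^{-\beta t}$ on an arbitrary interval. A nonincreasing histogram with $K$ bins takes $O(n^{K+1})$ time.
3. In three broad classes of distributions, we determine exactly which members are tractable, assuming $\mathrm P\ne\mathrm{NP}$. Each of the others gives an NP-hard problem on its own, with only the procedures as input.

For example, suppose that the mail sorter's deadline has density $2/3$ during the first second and $1/3$ during the next. Its optimal program can be found in cubic time. If the two heights are exchanged, the problem is NP-hard.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 gives the algorithms. Section 5 proves hardness, and Section 6 derives the classification. Subsidiary proofs are in the appendix.

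## 2. Historical Perspective

The closest work is that of Russell and Subramanian (1995). We use their model, their reduction to increasing sequences, and their idea of fixing the last procedure in a dynamic program. They note that rounding gives a fully polynomial approximation scheme. They also report Binder's exponential lower bound for algorithms that see the distribution only through an oracle. That bound does not address a known distribution.

Much subsequent work concerns *contract scheduling*, which began with the doubling construction of Russell and Zilberstein (1991). López-Ortiz, Angelopoulos and Hamel (2014) determine the optimal worst-case speedup for several problems and processors. Angelopoulos, Bienkowski, Dürr and Simon (2024) combine a worst-case guarantee with a predicted distribution. These papers measure the length of the longest completed computation. Zilberstein, Charpillet and Chassaing (2003) maximize expected utility under a known distribution, by dynamic programming over discrete time.

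Delhay, Dauchet, Taillibert and Vanheeghe (1999) maximize average quality over an interval. They give a quadratic algorithm for long intervals and state that their general problem is NP-hard. In the present model, uniform deadlines are polynomial on every interval (Theorem 2), so their hardness statement cannot apply to this model unless $\mathrm P=\mathrm{NP}$. We have not traced the source of the difference, and we do not use their result.

Linear and exponential functions are also special in classical scheduling. Rothkopf and Smith (1984) show that they are the only delay costs admitting priority-index rules. Weighted completion cost is NP-hard for convex costs with one breakpoint (see Megow & Verschae, 2018). In those problems every job is run, the weights are fixed, and the order is chosen. Here the order is known, a subset is chosen, and each weight depends on the preceding choice.

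We borrow two tools. The algorithms maintain an envelope of lines, as in economic lot sizing (Wagelmans, van Hoesel & Kolen, 1992). The reductions produce *half-products*, quadratic forms whose minimization Badics and Boros (1998) proved NP-hard. We need a version of that result in which one sequence of coefficients is prescribed, and we prove it as Lemma 5.

## 3. Rules, Programs and Deadlines

### 3.1 Programs and their values

A decision procedure, or *rule*, has a runtime $t_i>0$ and a quality $q_i\in(0,1]$. A rule of runtime zero can be accommodated by running it first and subtracting its quality from the others. The deadline is a random variable $D>0$ with survival function $S(t)=\Pr[D\ge t]$.

**Definition 1** *A program $s$ is a finite sequence of rules, run consecutively from time zero. Its value $V(s)$ is the expected quality of the best rule completed by time $D$, counting zero if there is none. A program is bounded optimal if it maximizes $V$.*

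A rule can be discarded if another is at least as fast and at least as good. After $O(n\log n)$ preprocessing, we may therefore assume
$$t_1<\dots<t_n,\qquad 0=q_0<q_1<\dots<q_n.$$
A *chain* is a program with increasing indices. Deleting a rule that fails to improve on an earlier one cannot lower the value. Counting each improvement in quality separately then gives the following form of Russell and Subramanian's value equation.

**Lemma 1** *Every program can be pruned to a chain of at least the same value. If the chain $i_1<\dots<i_m$ has completion times $T_k=t_{i_1}+\dots+t_{i_k}$, then, with $i_0=0$,*
$$V=\sum_{k=1}^m(q_{i_k}-q_{i_{k-1}})S(T_k).\tag{1}$$

### 3.2 The cost of construction

Like Russell and Subramanian, we state running times by counting arithmetic operations and function evaluations. For the classification we count bit operations. We call $S$ *computable* if $S(t)$ can be found to within $2^{-p}$ in time polynomial in $p$ and the length of the rational number $t$. We use the word in the same polynomial-time sense for real constants.

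**Definition 2** *Fix a distribution with computable $S$. Its construction problem is to find, given rules with rational data and an integer $p$ in unary, a program whose value is within $2^{-p}$ of the maximum. The distribution is tractable if this problem has a polynomial-time algorithm, and hard if the problem is NP-hard under polynomial-time Turing reductions.*

Hardness in this sense implies that finding an exactly optimal program is NP-hard. It also carries over to discrete time: multiply the runtimes by a common denominator $U$ and replace $D$ by $\lfloor UD\rfloor$.

Where $D$ has a smooth positive density $f$, we write
$$\ell=\ln f,\qquad \kappa=\ell''.$$

**Definition 3** *A truncated exponential distribution has density $Ce^{-\beta t}$ on an interval $(a,b)$, where $0\le a<b\le\infty$ and $\beta$ is real, and has no other mass.*

This includes all uniform and exponential distributions.

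## 4. Efficient Construction of Bounded-Optimal Programs

Throughout this section, the rules are already sorted. The speedups rest on a standard fact.

**Lemma 2** *Suppose that lines are inserted in strictly decreasing order of slope, interleaved with queries for the lowest line at a given point. If the query points are monotone, in either direction, the total time is linear in the number of operations.*

### 4.1 General distributions

Let the runtimes be integers with sum $L$. Let $A(j,u)$ be the largest value of a chain that ends with rule $j$ at time $u$. Set $A(0,0)=0$, and give unattainable entries the value $-\infty$. By (1),
$$A(j,u+t_j)=q_jS(u+t_j)-\min_{0\le i<j}\big[q_iS(u+t_j)-A(i,u)\big].$$

We group the updates by the *starting* time $u$, taken in increasing order. For fixed $u$, the minimum is over the lines $x\mapsto-q_ix-A(i,u)$ with $A(i,u)$ finite, evaluated at $x=-S(u+t_j)$. As $j$ increases, the slopes of the new lines decrease and the query point is nondecreasing. By Lemma 2, each $u$ takes $O(n)$ time.

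**Theorem 1** *For any deadline distribution and integer runtimes, a bounded-optimal program can be found in $O(nL)$ time.*

### 4.2 Truncated exponential distributions

For any distribution supported on $[a,b]$, some optimal chain is empty or satisfies
$$T_m\le b,\qquad\text{and}\qquad m=1\ \text{ or }\ T_2\ge a.\tag{2}$$
Indeed, rules finishing after $b$ contribute nothing, and the first rule is useless if the second finishes before $a$. Single rules can be checked directly, so consider chains with $m\ge2$ and $T_2\ge a$.

For all $t\ge0$, define
$$G(t)=C\int_a^t e^{-\beta v}\,dv,\qquad g(t)=C\int_0^t e^{-\beta v}\,dv.$$
Then $S(t)=\max\{0,1-G(t)\}$ for $t\ge a$, and
$$G(u+t)=G(u)+e^{-\beta u}g(t),\qquad g(u+t)=g(u)+e^{-\beta u}g(t).\tag{3}$$
Define the *relaxed value* by replacing $S(T_k)$ with $1-G(T_k)$ in (1) for all $k\ge2$. It never exceeds the true value, and the two agree under (2). It therefore suffices to maximize the relaxed value, with no constraint on total runtime.

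Fix the last rule $z$. Let $M_i$ be the minimum of
$$\sum_{k=1}^r(q_{j_k}-q_{j_{k-1}})\,g(t_{j_1}+\dots+t_{j_k})$$
over $i=j_0<j_1<\dots<j_r=z$. By (3),
$$M_z=0,\qquad M_i=\min_{i<j\le z}H_j(q_z-q_i),\qquad H_j(x)=g(t_j)x+e^{-\beta t_j}M_j.$$
Taking $i$ in decreasing order, Lemma 2 computes all the $M_i$ in $O(n)$ time.

The best relaxed value of a chain starting with $i$ and ending with $z>i$ is
$$q_iS(t_i)+(q_z-q_i)(1-G(t_i))-e^{-\beta t_i}\min_{\substack{i<j\le z\\ t_i+t_j\ge a}}H_j(q_z-q_i),$$
where an empty minimum is $+\infty$. If $t_i\ge a/2$, the minimum is $M_i$. If $t_i<a/2$, the admissible $j$ form a suffix of $1,\dots,z$ that grows with $i$. A second use of Lemma 2, with $i$ increasing, handles these cases.

Each $z$ thus takes $O(n)$ time. When the total runtime $L$ is at most $b$, only $z=n$ is needed, because appending the best rule never lowers the value and cannot violate $T_m\le b$.

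**Theorem 2** *For a truncated exponential distribution on $(a,b)$, a bounded-optimal program can be found in $O(n^2)$ time. If $L\le b$, and in particular if $b=\infty$, the time is $O(n)$.*

### 4.3 Nonincreasing histograms

Suppose that the density is a nonincreasing step function with $K$ bins, the first starting at zero. Then $S$ is convex, and
$$S(t)=\max\{0,\;u_1-v_1t,\dots,u_K-v_Kt\},$$
where the $h$th line agrees with $S$ on the $h$th bin.

Fix indices $0=z_0\le z_1\le\dots\le z_K\le n$. Consider chains that contain every nonzero $z_h$ and end at $z_K$. In (1), replace $S$ by the $h$th line for rules with indices in $(z_{h-1},z_h]$. The result is at most the true value. Equality holds for an optimal chain satisfying (2) if $z_h$ is its last rule completed by the end of bin $h$, or zero if there is none.

Exchanging the order of summation expresses this relaxed value as
$$\sum_hu_h(q_{z_h}-q_{z_{h-1}})-\sum_k t_{i_k}\Lambda_{i_{k-1}},$$
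where
$$\Lambda_i=\sum_hv_h\big(\max\{q_{z_h},q_i\}-\max\{q_{z_{h-1}},q_i\}\big).$$
Between consecutive $z_h$, maximizing it is a shortest-path problem with recurrence $M_i=\min_{j>i}(t_j\Lambda_i+M_j)$. Since $\Lambda_i$ is monotone, Lemma 2 applies. There are $O(n^K)$ choices of indices.

**Theorem 3** *For a nonincreasing histogram with a fixed number $K$ of bins, a bounded-optimal program can be found in $O(n^{K+1})$ time.*

## 5. Provably Hard Deadline Distributions

We now identify three features of a distribution, any one of which makes construction hard.

**Theorem 4** *A distribution with computable $S$ is hard if it has any of the following.*

**(A)** *A log-concave stretch. For some $0<x'<x$ and $C>0$, the distribution has a density $f(t)\ge C^{-1}\exp(-t^{-C})$ on $(0,x)$. On $(x',x)$, this density is $C^2$ and $\kappa<0$.*

**(B)** *A log-convex end. On some interval $(0,x)$ or $(x,\infty)$, the distribution has a positive $C^3$ density with $\kappa>0$, and both $tf'(t)/f(t)$ and $t\kappa'(t)/\kappa(t)$ are bounded.*

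**(C)** *A late surge. The distribution has a positive $C^2$ density on some interval $[0,x]$. There are a rational $y>0$ and computable constants $u>0$ and $v>u\ell'(0)$ such that, for all sufficiently small $|z|$,*
$$S(y+z)\le S(y)-uz-vz^2/2.\tag{4}$$

The reduction is from PARTITION, which is NP-complete (Karp, 1972). We are given positive integers $w_1,\dots,w_N$ with sum $W$. We must decide whether some $\chi\in\{\pm1\}^N$ is *balanced*, meaning that $\sum_r\chi_rw_r=0$. We may assume that $N$ exceeds any constant depending on the distribution.

Call a positive number *moderate* if it and its reciprocal are at most $2^{\mathrm{poly}(I)}$, where $I$ is the length of the PARTITION instance. Write $O^*(x)$ for a quantity bounded in absolute value by a moderate multiple of $x$. All implicit constants and polynomials depend only on the distribution. The parameter $\varepsilon$ below is chosen last, and no implicit factor depends on it.

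The plan is to build a chain in which every rule is indispensable, and then to offer two nearly identical versions of some of its rules. The choice between versions has no first-order effect on the value. Its second-order effect encodes PARTITION.

### 5.1 Skeletons and switches

**Definition 4** *A skeleton consists of polynomially many rules $1,\dots,m$ and a set $J\subseteq\{2,\dots,m-1\}$ of switches, no two consecutive. The runtimes $t_k$ and increments $d_k=q_k-q_{k-1}$ are moderate rationals. For a moderate $\eta$ and a moderate integer $B\ge2$, they satisfy*
$$t_k-t_{k-1}\ge\eta\quad(t_0=0),\qquad d_k\le B^{-k}.$$

Write $T_k=t_1+\dots+t_k$ and $V_0=\sum_kd_kS(T_k)$. The skeleton is *smooth* if the following hold:

- For every $k\ge\min J$, the function $S$ is $C^3$ within a moderate distance of $T_k$, with derivatives $O^*(1)$, and $f(T_k)=-S'(T_k)$ is moderate.
- For every $j\in J$, the difference $S(T_j)-S(T_{j+1})$ is moderate.

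For a switch $j$ of a smooth skeleton, define
$$\lambda_j=\sum_{k\ge j}d_kf(T_k),\qquad
\rho_j=\frac{\lambda_j}{S(T_j)-S(T_{j+1})},\qquad
\mu_j=\frac{f(T_{j+1})-f(T_j)}{S(T_j)-S(T_{j+1})},$$
$$c_j=\sum_{k\ge j}d_k\big(\mu_jf(T_k)-f'(T_k)\big).\tag{5}$$
If $f$ is positive and smooth on $[T_j,T_{j+1}]$, then $\mu_j=\int f\ell'\big/\int f$ is a weighted average of $\ell'$ over that interval. In particular, $c_j=0$ for a truncated exponential.

Given moderate rational *amplitudes* $\delta_j$, form the *split instance* by replacing each switch $j$ with the two rules
$$\big(t_j+\varepsilon\sigma_j\delta_j,\ \ q_j+\varepsilon\sigma_j\delta_j\rho_j\big),\qquad \sigma_j=\pm1.$$
Both versions retain the index $j$. For sufficiently small moderate $\varepsilon$, runtimes and qualities remain strictly increasing together.

A chain is *standard* if it uses every index exactly once. Standard chains correspond to sign vectors $\sigma\in\{\pm1\}^J$. For any chain, let $\tau_i$ be the first time at which it completes a rule of index at least $i$. If it never does, put $\tau_i=\infty$ and $S(\infty)=0$.

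**Lemma 3** *Consider a smooth skeleton and a moderate number $\pi$. Suppose that $S(\tau_i)\le S(T_i)+B\pi/4$ for every chain and every $i$. Suppose also that each $k$ satisfies one of the following:*

*(F1) $d_k=B^{-k}$ and $S(T_k)-S(T_k+\eta/2)\ge\pi$.*

*(F2) $k\in J$ and*
$$d_kS(T_k)+d_{k+1}S(T_{k+1})-(d_k+d_{k+1})S(T_{k+1}-2t_k)\ge\pi B^{-k-1}.$$

*Then, for sufficiently small moderate $\varepsilon$, every nonstandard chain has value at most $V_0-\pi B^{-m}/2+O^*(\varepsilon)$.*

The first hypothesis is automatic if $B\ge4/\pi$. The proof, in the appendix, does not use smoothness at $T_m$.

**Lemma 4** *For a smooth skeleton, the standard chain with signs $\sigma$ has value*
$$V_0+\varepsilon^2\big(\Phi_0+\Phi(\sigma)\big)+O^*(\varepsilon^3),\qquad
\Phi(\sigma)=\sum_{\substack{i<j\\ i,j\in J}}c_j\delta_i\delta_j\sigma_i\sigma_j,$$
*where $\Phi_0=O^*(1)$ does not depend on $\sigma$.*

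**Proof:** Put $z_j=\sigma_j\delta_j$ for $j\in J$, and $Z_k=\sum_{j\in J,\,j\le k}z_j$. For each switch $j$, put $e_j=\rho_jz_j$ and $e_{j+1}=-\rho_jz_j$, and let all other $e_k$ be zero. By (1), the value is
$$\varphi(\varepsilon)=\sum_k(d_k+\varepsilon e_k)S(T_k+\varepsilon Z_k).$$
Terms with $k<\min J$ are constant. The choice of $\rho_j$ gives
$$\varphi'(0)=\sum_{j\in J}z_j\big[\rho_j(S(T_j)-S(T_{j+1}))-\lambda_j\big]=0.$$
Since $Z_{j+1}=Z_j$ for each switch,
$$\varphi''(0)=2\sum_{j\in J}\lambda_j\mu_jz_jZ_j-\sum_{k\ge\min J}d_kf'(T_k)Z_k^2.$$
Substituting
$$z_jZ_j=z_jZ_{j-1}+\delta_j^2,\qquad Z_k^2=\sum_{j\in J,\,j\le k}(2z_jZ_{j-1}+\delta_j^2)$$
shows that $\varphi''(0)$ is $2\sum_jc_jz_jZ_{j-1}=2\Phi(\sigma)$ plus a term independent of $\sigma$. Smoothness gives $\varphi'''=O^*(1)$, and Taylor's theorem finishes the proof. $\square$

### 5.2 Encoding PARTITION

If the $c_j$ all equalled one negative number, we could use the $w_r$ as amplitudes. But the increments $d_k$ in Lemma 3 fall rapidly, and in cases (A) and (B) the $|c_j|$ fall with them. We compensate by using three switches for each integer.

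**Lemma 5** *Let $a_1,\dots,a_{3N}$ be moderate, with $a_{j+1}\le a_j/2$. From approximations to the $a_j$, one can compute in polynomial time moderate rational amplitudes and a moderate tolerance with the following property. If a balanced vector exists, and $\sigma$ minimizes*
$$E(\sigma)=\sum_{i<j}a_j\delta_i\delta_j\sigma_i\sigma_j$$
*to within the tolerance, then $(\sigma_1,\sigma_4,\dots,\sigma_{3N-2})$ is balanced.*

**Proof:** Rescale so that the largest coefficient is 1, and let $\alpha$ be the smallest. Put $a_{3N+1}=0$, $\gamma_j=a_j-a_{j+1}\ge\alpha$ and $Z_j=\sum_{i\le j}\sigma_i\delta_i$. Summation by parts gives
$$2E(\sigma)+\sum_ja_j\delta_j^2=\sum_j\gamma_jZ_j^2.\tag{6}$$

Divide the indices into consecutive triples. Within the $r$th triple, use the local indices $1,2,3$. For a parameter $\xi\ge0$, set
$$\delta_1=\frac{\gamma_2+\xi w_r(1-a_3)}{\gamma_1+\gamma_2},\qquad
\delta_2=1,\qquad
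\delta_3=\frac{\gamma_1-\xi w_r(1-a_1)}{\gamma_1+\gamma_2}.$$
Direct substitution shows that
$$\delta_1-\delta_2+\delta_3=\xi w_r=a_1\delta_1-a_2\delta_2+a_3\delta_3.\tag{7}$$
Call the triple *alternating* if its signs are $(\chi_r,-\chi_r,\chi_r)$ for some $\chi_r$. Call $\sigma$ alternating if all its triples are.

First take $\xi=0$. The amplitudes lie in $[\alpha,1]$, and $\delta_3\ge1/2$ because $\gamma_1\ge\gamma_2$. Since $(Z_2-Z_1)^2=1$, the contribution of a triple to the right side of (6) is
$$\frac{\gamma_1\gamma_2}{\gamma_1+\gamma_2}+\frac{(\gamma_1Z_1+\gamma_2Z_2)^2}{\gamma_1+\gamma_2}+\gamma_3Z_3^2.\tag{8}$$
The first term is constant and the other two are nonnegative.

Suppose that the partial sum entering the triple is zero. Then $\gamma_1Z_1+\gamma_2Z_2=\gamma_2(\sigma_1+\sigma_2)$. If $\sigma_2=-\sigma_1$, then also $Z_3=\delta_3(\sigma_3-\sigma_1)$. An alternating triple therefore makes both squares in (8) vanish and passes on a zero partial sum. The first nonalternating triple contributes an excess of at least $\min\{4\alpha^2,\alpha\}\ge\alpha^2$. Thus all alternating vectors have the same value of $E$, and all others exceed it by at least $\alpha^2/2$.

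Now take $\xi=\alpha^3/(100N^2W)$. Each amplitude moves by at most $\alpha^2/(100N^2)$ and remains moderate. Each of the fewer than $9N^2/2$ terms of $E$ moves by at most three times that amount, so $E$ moves by less than $\alpha^2/7$. Every nonalternating vector is still worse than every alternating one, by more than $\alpha^2/5>\xi^2$.

For alternating vectors, the terms of $E$ within a triple do not depend on $\chi$. By (7), the terms between triples $r<r'$ sum to $\xi^2\chi_r\chi_{r'}w_rw_{r'}$. Hence
$$E=\text{constant}+\frac{\xi^2}{2}\Big(\sum_r\chi_rw_r\Big)^2.$$
An unbalanced vector costs at least $\xi^2/2$ more than a balanced one. Finally, round the amplitudes so that every value of $E$ moves by less than $\xi^2/16$, and take the tolerance $\xi^2/4$ on the rescaled problem. $\square$

Say that a split instance *encodes* PARTITION if there is a moderate $\Delta$ with this property: whenever a balanced vector exists, every chain within $\Delta$ of optimal is standard and displays a balanced vector in prescribed coordinates.

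**Corollary 1** *Suppose that a skeleton satisfies Lemma 3 and has $3N$ switches. Suppose that the numbers $-c_j$ are moderate and fall by a factor of at least two from each switch to the next. Then some split instance encodes PARTITION.*

**Proof:** Apply Lemma 5 to the numbers $-c_j$, so that $\Phi=-E$, and let $\theta$ be its tolerance. Choose a moderate $\varepsilon$ so small that the remainder in Lemma 4 is at most $\theta\varepsilon^2/4$ in absolute value. By Lemmas 3 and 4, we may also require every nonstandard chain to be worse than every standard one by more than $\theta\varepsilon^2$. Then $\Delta=\theta\varepsilon^2/4$ works. $\square$

An encoding gives a polynomial-time reduction as follows. Smoothness allows $f(T_k)$ and $f'(T_k)$ to be computed to polynomially many bits by finite differences of $S$. All the denominators above are moderate, so $c_j$ and $\rho_j$ can be computed likewise. Round the qualities to within $\Delta/4$, which changes the value of any program by at most $\Delta/4$. Request a program within $\Delta/4$ of optimal, prune it to a chain, and check whether it displays a balanced vector. It does so exactly when one exists.

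### 5.3 A log-concave stretch

Assume (A), and fix rationals $x'<x_0<x_1<x$. For a sufficiently large constant integer $K$, put
$$m=KN,\qquad \eta=\frac{2x_1}{m(m+1)},\qquad t_k=k\eta,\qquad d_k=B^{-k}.$$
Then $T_m=x_1$ and $T_m-T_{m-6N}\le12x_1/K$, so the last $6N$ completion times lie in $[x_0,x_1]$. Let $J=\{m-6N+1,\dots,m-3,m-1\}$. The skeleton is smooth.

Every $k$ satisfies (F1) with $\pi=\eta\exp(-\eta^{-C})/(2C)$. This number is moderate because $1/\eta=O(N^2)$. Take a moderate integer $B\ge\max\{4/\pi,N^2\}$.

On $[x_0,x_1]$, both $f$ and $-\kappa$ lie between positive constants. Also $t_{j+1}=\Theta(1/N)$ for every switch $j$. Since $\mu_j$ is a weighted average of $\ell'$, it follows that $\ell'(T_j)-\mu_j=\Theta(1/N)$. Separating the first term of (5) gives
$$-c_j=B^{-j}f(T_j)\big(\ell'(T_j)-\mu_j\big)+O(B^{-j-1})=\Theta(B^{-j}/N).$$
Corollary 1 applies.

### 5.4 A log-convex end

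Assume (B). The first term of (5) now has the wrong sign, so we make the second term dominate. To keep the switch indispensable despite its smaller increment, we follow it with a much longer rule.

Let the integer $\Lambda\ge1$ bound both $|tf'/f|$ and $|t\kappa'/\kappa|$. Put $K=82$, $P=4K\Lambda$ and $R=(K+1)P$. The skeleton has $3N$ blocks, and block $r=0,\dots,3N-1$ has runtimes
$$\eta R^r\cdot(1,2,\dots,P,\;KP).$$
The $P$th rule of each block is a switch. Put $d_k=B^{-k}$ for $k\notin J$, and $d_j=d_{j+1}/16$ for $j\in J$.

We have $T_m\le\eta P^2R^{3N}$. Take $\eta=R^{-4N}$ if the interval in (B) is $(0,x)$, and $\eta=N$ if it is $(x,\infty)$. For large $N$, the window $[\eta/2,2T_m]$ lies in that interval. Integrating the bounds in (B) shows that $f$ and $\kappa$ are moderate throughout the window. Moreover, $|\ell'|\le\Lambda/t$ and $f''=f(\kappa+\ell'^2)$, so the skeleton is smooth.

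Fix a switch $j$. Its interval $[T_j,T_{j+1}]$ has length $h=Kt_j$, and $\ln(T_{j+1}/T_j)\le2K/P$. Both $\ln f$ and $\ln\kappa$ therefore vary by at most $1/2$ on it. Writing $f_0$ and $\kappa_0$ for the minima there, we have $f\le2f_0$ and $\kappa\le2\kappa_0$.

The left side of (F2) equals
$$d_j\int_{T_j}^{T_{j+1}-2t_j}f\;-\;d_{j+1}\int_{T_{j+1}-2t_j}^{T_{j+1}}f
\;\ge\;d_{j+1}f_0t_j\Big(\frac{K-2}{16}-4\Big)=B^{-j-1}f_0t_j.$$
Let $\pi$ be $\eta/2$ times the minimum of $f$ on the window. Then the switches satisfy (F2), and the other rules satisfy (F1).

To estimate $c_j$, put
$$X_j=f(T_j)\big(\mu_j-\ell'(T_j)\big),\qquad Y_j=f(T_{j+1})\big(\ell'(T_{j+1})-\mu_j\big).$$
With all integrals over $[T_j,T_{j+1}]$,
$$X_j\int f=f(T_j)\int f(t)\big(\ell'(t)-\ell'(T_j)\big)\,dt.$$
This lies between $f_0^2\kappa_0h^2/2$ and $4f_0^2\kappa_0h^2$. The same bounds hold for $Y_j\int f$. Thus $Y_j$ is moderate and $0<X_j\le8Y_j$. By (5),
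$$-c_j=B^{-j-1}\big(Y_j-X_j/16+O^*(1/B)\big).$$
Here $Y_j-X_j/16\in[Y_j/2,Y_j]$, and neither $Y_j$ nor the implicit factor depends on $B$. A sufficiently large moderate $B\ge4/\pi$ therefore meets the hypotheses of Corollary 1.

### 5.5 A late surge

Assume (C). This time the switches are placed very near zero, and one final rule finishes at $y$. Put
$$m=2N+2,\qquad t_k=k\eta\ \ (k<m),\qquad T_m=y,\qquad d_k=B^{-k}.$$
Let $J=\{2,4,\dots,2N\}$ and $\delta_{2r}=w_r$.

Let $\tilde S$ agree with $S$ near zero and with the quadratic on the right of (4) near $y$. For small moderate $\eta$, the skeleton is smooth for $\tilde S$. We define $\rho_j$ and $c_j$ using $\tilde S$, so that $u$ and $v$ take the places of $f(y)$ and $f'(y)$.

We check Lemma 3 for the true $S$, recalling that it needs no smoothness at $T_m$. Positivity of $f$ near zero and inequality (4) give (F1) for every $k$, with $\pi=\Theta(\eta)$. For $i<m$,
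$$S(\tau_i)\le1\le S(T_i)+O(m^2\eta).$$
Also $\tau_m\ge t_m=y-O(m^2\eta)$, so (4) gives $S(\tau_m)\le S(y)+O(m^2\eta)$. Lemma 3 thus applies with some $B=O(m^2)$ that is *independent of $\eta$*.

Both $\mu_j$ and $\ell'(T_k)$, for $k<m$, equal $\ell'(0)+O(m^2\eta)$. Hence
$$c_j=-c+O(m^2\eta),\qquad c=B^{-m}\big(v-u\ell'(0)\big)>0.$$
Choose a moderate $\eta$ that makes each error at most $c/(10W^2)$. Writing $Z=\sum_r\sigma_{2r}w_r$, we obtain
$$\Big|\Phi(\sigma)+\frac c2\Big(Z^2-\sum_rw_r^2\Big)\Big|\le\frac c{20}.$$

Lemma 4 gives the values of the standard chains under $\tilde S$. By (4), their true values are no larger, and equality holds when $Z=0$. For small moderate $\varepsilon$, a balanced standard chain therefore beats every unbalanced one by at least $c\varepsilon^2/4$. Its value is $V_0+O^*(\varepsilon^2)$, so Lemma 3 gives the same margin over nonstandard chains. The instance encodes PARTITION with $\Delta=c\varepsilon^2/8$.

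This completes the proof of Theorem 4. $\square$

## 6. Classifying Deadline Distributions

The algorithms and the hardness conditions together settle three classes completely.

**Theorem 5** *Let $S$ be computable, and let $0<b\le\infty$.*

1. *Suppose that $D$ has a density that is positive and $C^2$ on $[0,b)$ and zero beyond $b$. The distribution is tractable if it is a truncated exponential, and hard otherwise.*
2. *The same conclusion holds if the density is positive and analytic on $(0,b)$, zero beyond $b$, and equal to $t^{\alpha-1}g(t^\theta)$ near zero. Here $\alpha,\theta>0$, and $g$ is analytic at zero with $g(0)>0$.*
3. *Suppose that the distribution consists of finitely many atoms and a density with finitely many linear pieces, not necessarily continuous, all with rational data. It is tractable if it has no mass near zero or is a nonincreasing histogram without atoms. It is hard otherwise.*

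**Proof:** For a truncated exponential on $(0,b)$, use the recurrences of Section 4.2. The constants $C$ and $\beta$ are computable from $S$ by finite differences. If $b$ is finite, discard rules longer than $\lceil b\rceil$. Every relaxed value is then a polynomial with $O(n^2)$ terms and degree $O(n)$ in the bounded numbers $q_i$, $S(t_i)$, $G(t_i)$, $g(t_i)$ and $e^{-\beta t_i}$ of that section. It suffices to round these to $p+O(n)$ bits and evaluate the recurrences directly in rational arithmetic.

Nonincreasing histograms are covered by Theorem 3. If a distribution in part 3 has no mass near zero, its support lies in some $[a,b]$ with $0<a<b<\infty$. Under (2), every rule after the first has runtime at least $a/2$. It therefore suffices to enumerate chains of length at most $1+2b/a$.

We turn to the remaining distributions in each part.

*Part 1.* If $\kappa<0$ somewhere, (A) holds. Otherwise $\kappa\ge0$ and is not identically zero, so $\ell'(y)>\ell'(0)$ at some rational $y\in(0,b)$. Then (C) holds with $u=f(y)$ and any rational $v$ strictly between $f(y)\ell'(0)$ and $f'(y)$.

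*Part 2.* Near zero, $t\ell'(t)$ and $t^2\kappa(t)$ are analytic functions of $t^\theta$. If the latter vanished identically, analyticity on $(0,b)$ would make the distribution a truncated exponential. It therefore has a nonzero leading term. Consequently, near zero, $\kappa$ has a constant sign and $t\kappa'/\kappa$ is bounded. A negative sign gives (A), and a positive sign gives (B).

*Part 3.* In the interior of a nonconstant linear piece, $f>0$ and $\kappa=-(f'/f)^2<0$. If the first piece is nonconstant, (A) holds. Otherwise it is a positive constant, and $\ell'(0)=0$. Condition (C) then holds in each of these cases:

- There is an atom at $y$. Take a rational $u>f(y-)$ and $v=1$.
- The density jumps upward at $y$. Take a rational $u$ with $f(y-)<u<f(y+)$, and $v=1$.
- A piece is strictly increasing. Take a rational $y$ inside it, $u=f(y)$ and $v=f'(y)/2$.

If none of these occurs, there are no atoms and $f$ is nonincreasing. Since it is not a histogram, it has a strictly decreasing piece. Condition (A) holds with $x$ inside that piece. $\square$

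**Corollary 2** *With any fixed rational parameters, each of the following is hard: gamma and Weibull distributions of shape other than 1, nonuniform beta distributions, and half-normal, lognormal, inverse Gaussian and Pareto distributions.*

**Proof:** The gamma, Weibull, beta and half-normal cases fall under part 2 of Theorem 5. Lognormal and inverse Gaussian densities satisfy (A) near zero. Pareto densities satisfy (B) at infinity. $\square$

## 7. Conclusions And Further Work

The difficulty of constructing a bounded-optimal sequence depends on the shape of the deadline distribution. The cases solved by Russell and Subramanian admit faster algorithms and belong to larger tractable families. Outside those families, a single familiar distribution can make the problem NP-hard. In particular, their general algorithm cannot be replaced by a polynomial-time one unless $\mathrm P=\mathrm{NP}$.

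The hardness concerns exact or exponentially accurate optimization. It is consistent with Theorem 1 and with approximation in time polynomial in the reciprocal of the error. It gives a formal reason to accept approximate bounded optimality, even on this simple architecture.

Some questions remain. Theorem 5 does not cover every distribution; one unclassified example is a flat density joined continuously to an exponential tail. We do not know whether the exponent in Theorem 3 must grow with the number of bins, or whether Theorem 2 can be made nearly linear for short intervals.

## Appendix: Additional Proofs

**Proof of Lemma 2:** Store the lower envelope in a double-ended queue, ordered by decreasing slope. Insert each new line at the back, first removing from the back any lines that it makes redundant.

If the query points increase, remove the front line for as long as its successor is at least as low at the current point. The successor has smaller slope, so the removed line is never needed again. The front line then answers the query. If the query points decrease, do the symmetric thing at the back. Each line is inserted once and removed at most once. $\square$

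**Proof of Lemma 3:** Restoring the skeleton's qualities changes the value of a chain by $O^*(\varepsilon)$. Therefore
$$V=\sum_id_iS(\tau_i)+O^*(\varepsilon).$$
We compare this sum with $V_0$ term by term.

Let $k$ be the first position at which the index sequence of a nonstandard chain differs from $1,\dots,m$. Such a $k\le m$ exists because $m$ is not a switch. The $k$th entry is missing, has index greater than $k$, or is the second version of switch $k-1$.

For $i<k$, we have $\tau_i=T_i$ if $i<\min J$, and $\tau_i=T_i+O^*(\varepsilon)$ otherwise. By smoothness, these terms differ from those of $V_0$ by $O^*(\varepsilon)$ in total.

Suppose that (F1) holds for $k$. Each of the three possibilities gives
$$\tau_k\ge T_k+\eta-O^*(\varepsilon)\ge T_k+\eta/2.$$
Term $k$ therefore loses at least $\pi B^{-k}$. The later terms gain at most
$$\frac{B\pi}{4}\sum_{i>k}B^{-i}\le\frac{\pi B^{-k}}2.$$

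Suppose instead that (F2) holds. Then $k-1$ is not a switch, so the $k$th entry is missing or has index greater than $k$. Thus
$$\tau_k=\tau_{k+1}\ge T_{k+1}-t_k-O^*(\varepsilon)\ge T_{k+1}-2t_k.$$
Terms $k$ and $k+1$ together lose at least $\pi B^{-k-1}$, and the later terms gain at most half of that.

In either case, the net loss is at least $\pi B^{-m}/2-O^*(\varepsilon)$. $\square$
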